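\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}
\newcommand{\Xh}{\langle X\vert\mathfrak{h}\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Span}{Span}
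\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The Switching Number of a Linear Control System on a Lie Supergroup}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear control system on a Lie supergroup over a Grassmann algebra with $L$ generators, with piecewise constant controls whose nilpotent parts are unrestricted. How many constant arcs are needed to reach, from the identity, every reachable state whose body is the identity? We show that these states form a nilpotent Lie group and that the number of arcs has exact order $L^{\kappa}$, for an integer $\kappa$ read off from a weighted bracket filtration. Every $\kappa\ge0$ occurs. If the controls have zero body and the Lie superalgebra rank condition holds, then $\kappa=0$ exactly when the super ad-rank condition holds. For the system on $SL(1\vert1)$ of Sahoo, Pati and Khuntia the number of arcs is $L-\Theta(\log L)$. This comes from the same estimate for the commutator width of the real Grassmann algebra.
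\end{abstract}

\noindent\textbf{Keywords:} Linear control system, Lie supergroup, Switching, Grassmann algebra, Commutator width\\

\noindent\textbf{MSC (2020):} 93B03, 93B05, 58A50, 15A75

\tableofcontents

\section{Introduction}

A dynamical system with bosonic and fermionic variables has its coordinates in a Grassmann algebra $\Lambda_L$. Each coordinate has a real part, its body, and a nilpotent part, its soul. The number $L$ of generators does not appear in the equations, although the real dimension of the state space grows like $2^L$. It is therefore natural to ask whether the effort of steering such a system depends on $L$. Here the effort is measured by the number of constant arcs of the control.

Control theory on Lie groups goes back to Brockett \cite{Br} and to Jurdjevic and Sussmann \cite{JS}. Ayala and Tirao \cite{AT} treated linear systems by means of the normalizer of the Lie algebra, and Sahoo, Pati and Khuntia \cite{SPK} carried this approach to Lie supergroups with both even and odd controls. They give a necessary condition for transitivity, the Lie superalgebra rank condition (LSARC), and a sufficient condition for local controllability, the super ad-rank condition. Their first example, on $SL(1\vert1)$, satisfies the first condition and fails the second. For ordinary systems the gap between such conditions is delicate, because some brackets can be followed in one direction only \cite{Su,BM}. Control of the fibre of a tangent bundle, a first-order version of control of the soul, is studied by Stelmastchuk \cite{St}. The closest work on counting arcs that we know is that of Am\'endola, Friz and Sturmfels \cite{AFS} on the signatures of polygonal paths with a given number of segments. That setting has neither drift nor odd variables.

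The aim of this work is to find which souls can be reached in this gap, and at what cost. Let $\cR_L$ be the set of states with body $e$ that are reachable from the identity $e$, and let $N(L)$ be the least number of arcs that suffices for all of them. The soul of the control is unrestricted, while its body may be confined to any set containing $0$. We transport the control vectors along the closed trajectories of the body and filter their brackets, giving weight $1$ to odd entries and weight $2$ to even ones. If $F_j$ is this filtration and $d$ is its depth, then
\[
\cR_L=\exp\Big(\bigoplus_{j\ge1}\Lambda_L^j\otimes F_j\Big),\qquad N(L)=\Theta(L^{\kappa}).
\]
Here $\kappa=d-2$ if the last step of the filtration is spanned by brackets with an even entry, and $\kappa=d-1$ otherwise (Theorems \ref{thm:reach} and \ref{thm:main}). No rank condition and no controllability of the body is assumed. In particular every bracket can be followed in both directions in the soul, from the degree given by its weight onwards. The number of arcs is polynomial in $L$, and it is either bounded or at least linear. For controls with zero body, and under the LSARC, the super ad-rank condition turns out to be necessary and sufficient for boundedness (Corollary \ref{cor:rank}).

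For the example on $SL(1\vert1)$ we also find the leading constant and the order of the second term (Theorem \ref{thm:sl11}). For all large $L$,
\[
L-9\log_2L\ \le\ N(L)\ \le\ L-\log_2L+1 .
\]
The problem here is to write an even nilpotent Grassmann number as a short sum of products of two odd ones. This is an odd counterpart of the strength of a polynomial. Ballico, Bik, Oneto and Ventura \cite{BBOV} showed that, for a general complex form in commuting variables, factors of higher degree are no better than linear ones. In our problem the factors anticommute and need not be homogeneous, so terms of low degree may cancel.

Several of the tools are classical. The upper bound on $N(L)$ uses rescaled group commutators, as in the Chow--Rashevskii theorem, and weighted filtrations are standard in local controllability \cite{Su}. The lower bound is a parameter count of the kind used in \cite{AFS}, made in a suitable quotient. For $SL(1\vert1)$ we combine counting arguments for isotropic subspaces \cite{FP,Qi}, Terracini's description of tangent spaces as used in \cite{BBOV}, and an inequality modelled on that of Golod and Shafarevich in Vinberg's filtered form \cite{GS,Vi}.

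Section \ref{sec2} fixes the setting. Section \ref{sec3} describes the reachable souls and constructs the controls. Section \ref{sec4} proves the lower bound, interprets the rank conditions, and treats $SL(1\vert1)$ and further examples. Section \ref{sec5} says what remains open.

\section{Preliminaries}\label{sec2}

Let $\Lambda=\Lambda_L$ be the real Grassmann algebra on $\xi_1,\dots,\xi_L$. Write $\xi_I$ for the monomial indexed by $I\subset\{1,\dots,L\}$, $\Lambda^j$ for the part of degree $j$, and $\fm=\bigoplus_{j\ge1}\Lambda^j$. A bar denotes the body. The subscripts $\ev$ and $\od$ denote even and odd parts. For a real super vector space $V$ and a graded subspace $J\subset\Lambda$, put
\[
V(J)=(J_\ev\otimes V_\ev)\oplus(J_\od\otimes V_\od).
\]

Let $\G$ be a finite-dimensional Lie supergroup in the $H^\infty$ (equivalently, sheaf-theoretic) sense, with real Lie superalgebra $\fg$. We use the following standard facts \cite{Ro,CCF}. The points of $\G$ over $\Lambda_L$ form an ordinary Lie group $\G_L$, which depends functorially on $\Lambda_L$. Its Lie algebra is $\fg(\Lambda)$, with $[av,bw]=(-1)^{|v||b|}ab\,[v,w]$. The body group $\G_0$ is a subgroup of $\G_L$. The kernel of the body map $\G_L\to\G_0$ is nilpotent, and $\exp$ maps $\fg(\fm)$ diffeomorphically onto it.

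A linear control system on $\G$ has the form \cite{SPK}
\begin{equation}\label{eq:sys}
\dot x=X(x)+\sum_{i=1}^{k}u_iY^i(x)+\sum_{j=1}^{l}\nu_j\Xi^j(x),\qquad u_i\in\Lambda_\ev,\quad \nu_j\in\Lambda_\od .
\end{equation}
Here $Y^i\in\fg_\ev$ and $\Xi^j\in\fg_\od$ are left-invariant, and $X$ is an even vector field whose flow $\phi_t$ is a one-parameter group of automorphisms of $\G$. Thus $X$ normalizes $\fg$, the map $D=\ad(X)|_\fg$ is an even derivation, and $(d\phi_t)_e=e^{-tD}$.

Let $\fc\neq0$ be the real span of the control vectors. Put $\K=\sum_{i\ge0}D^i\fc$, and let $\Xh$ be the subsuperalgebra generated by $\K$. The LSARC is the condition $\Xh=\fg$. The super ad-rank condition is $\K=\fg$.

We regard a value of the control as an element $c\in\fc(\Lambda)$. Fix a set $\Omega\subset\fc_\ev$ containing $0$, and require $\bar c\in\Omega$. The choice $\Omega=\fc_\ev$ is that of \cite{SPK}. The choice $\Omega=\{0\}$ keeps the body at rest.

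Form the semidirect product $\widehat\G=\R^{1\vert0}\ltimes\G$, with Lie superalgebra $\R\delta\oplus\fg$, in which $e^{t\delta}xe^{-t\delta}=\phi_{-t}(x)$ and $[\delta,v]=Dv$. The flow of $X+c$ is $x\mapsto e^{-t\delta}x\,e^{t(\delta+c)}$.

\begin{definition}
A \emph{control with $n$ arcs} is a sequence $\gamma=(t_i,c_i)_{i=1}^n$ with $t_i\in\Lambda_\ev$, $\bar t_i\ge0$, $c_i\in\fc(\Lambda)$ and $\bar c_i\in\Omega$. Its duration is $T=\sum t_i$, and its endpoint is
\[
E(\gamma)=e^{-T\delta}\,e^{t_1(\delta+c_1)}\cdots e^{t_n(\delta+c_n)}\in\G_L .
\]
Let $\cR_L$ be the set of all endpoints with body $e$. The \emph{switching number} $N(L)$ is the least $n$ such that every point of $\cR_L$ is the endpoint of a control with $n$ arcs.
\end{definition}

Arcs of duration zero may be added freely. As in \cite{SPK}, durations are allowed to have souls. All our upper bounds use real durations, so the results also hold if only real durations are allowed.

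\section{Characterization of Reachable Souls}\label{sec3}

A \emph{loop} is a control with $\gamma=\bar\gamma$ and $E(\gamma)=e$. The zero control of any duration is a loop, which we call a \emph{rest}. For a loop $\gamma$, let $y_\gamma:[0,T]\to\widehat\G_0$ be the curve with $y_\gamma(0)=e$ and $\dot y_\gamma=y_\gamma(\delta+c_i)$ on the $i$-th arc. Then $y_\gamma(T)=e^{T\delta}$. Define
\[
W_\gamma=\Span\{\Ad(y_\gamma(t))v : v\in\fc,\ 0\le t\le T\},\qquad W=\sum_{\gamma\text{ a loop}}W_\gamma .
\]
These are graded subspaces of $\fg$, and they do not depend on $L$.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item $W$ is $D$-invariant and contains $\K$. It lies in every subspace that contains $\fc$ and is invariant under $D$ and $\ad\Omega$. In particular $W\subset\Xh$.
\item Along every loop, $\Ad(y_\gamma(t))\delta\in\delta+W$.
\item There is a loop $\gamma_0$, with arcs occupying intervals $I_1,\dots,I_{n_0}$, for which the following map is onto:
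\[
\ell:\fc^{\,n_0}\to W,\qquad \ell(v_1,\dots,v_{n_0})=\sum_i\int_{I_i}\Ad(y_{\gamma_0}(t))v_i\,dt .
\]
If $W=\K$, then $\gamma_0$ may be a rest of any positive duration, with $n_0\le2\dim W+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a loop $\gamma$ of duration $T$ is followed by a loop $\gamma'$, then
\begin{equation}\label{eq:concat}
W_{\gamma\gamma'}=W_\gamma+e^{TD}W_{\gamma'} .
\end{equation}
Taking $\gamma$ to be a rest shows that $W$ is $D$-invariant. A rest of positive duration has $W_\gamma=\K$. A subspace invariant under $D$ and $\ad\Omega$ is invariant under every $\Ad(y_\gamma(t))$. This proves (1).

On the $i$-th arc $\Ad(y_\gamma(t))(\delta+c_i)$ is constant, so $\Ad(y_\gamma(t))\delta$ is constant modulo $W$. This proves (2).

For (3), choose a loop $\gamma$ of positive duration $T$ with $\dim W_\gamma$ maximal. By \eqref{eq:concat}, $e^{TD}W\subset W_\gamma$, so $W_\gamma=W$. The integrals of $\Ad(y_\gamma(t))v$, $v\in\fc$, over subintervals of $[0,T]$ span $W_\gamma$. Choose a basis among these integrals, and subdivide $\gamma$ at the ends of the chosen subintervals.
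\end{proof}

In the following cases $W$ is found by linear algebra alone.

\begin{proposition}\label{prop:W}
\begin{enumerate}
\item If $[\Omega,\K]\subset\K$, then $W=\K$. This holds when $\Omega=\{0\}$, and so when all the control vectors are odd.
\item If $\K_\ev$ is a Lie subalgebra and $\Omega$ is a neighbourhood of $0$ in $\fc_\ev$, then $W$ is the $\K_\ev$-submodule of $\fg$ generated by $\K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lem:W}(1) gives (1). It also shows that the submodule in (2), which is $D$-invariant, contains $W$.

For the reverse inclusion, restrict the body system to the connected subgroup $H\subset\G_0$ with Lie algebra $\K_\ev$. Its linearization at $e$ is $\dot v=-Dv+c$, which satisfies Kalman's condition on $\K_\ev$. Apply the linear test for local controllability to the system and to its time reversal. It shows that every $x\in H$ near $e$ lies on the trajectory of a loop. Then $e^{t\delta}x=y_\gamma(t)$ for some $t$, so $\Ad(x)\fc\subset e^{-tD}W=W$. Repeated differentiation shows that $\fc$ lies in the largest $\K_\ev$-submodule of $\fg$ contained in $W$. That submodule is $D$-invariant, because $W$ and $\K_\ev$ are. Hence it contains $\K$.
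\end{proof}

By a \emph{bracket} we mean an iterated superbracket of homogeneous elements of $W$, a single entry being allowed. Its \emph{weight} is the number of odd entries plus twice the number of even entries.

\begin{definition}
Let $F_j$ be the span of the brackets of weights $j,j-2,j-4,\dots$, with $F_j=0$ for $j\le0$. Let $F_j'$ be spanned by $F_{j-2}$ and the brackets of weight $j$ that have an even entry. The \emph{depth} $d$ is the largest $j$ with $F_j\ne F_{j-2}$. The \emph{switching exponent} is
\[
\kappa=\begin{cases}d-1,&\text{if }F_d'\ne F_d,\\ d-2,&\text{if }F_d'=F_d.\end{cases}
\]
\end{definition}

Since $F_1'=0$, we have $\kappa\ge0$. The elements of $F_j$ have the parity of $j$. All these spaces are $D$-invariant, and
\begin{equation}\label{eq:filt}
[F_i,F_j]\subset F_{i+j},\qquad [F_i,F_j']\subset F_{i+j}',\qquad F_{d-1}\oplus F_d=\Xh .
\end{equation}
Hence
\[
\fn_L=\bigoplus_{j\ge1}\Lambda^j\otimes F_j\qquad\text{and}\qquad\widehat\fn_L=\fm_\ev\,\delta\oplus\fn_L
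\]
are nilpotent Lie algebras, and $\exp\fn_L$ is a $\phi_t$-invariant subgroup of $\G_L$. With $\widehat W=\R\delta\oplus W$, we have $\widehat W(\fm)\subset\widehat\fn_L$.

\begin{lemma}\label{lem:incl}
$\cR_L\subset\exp\fn_L$.
\end{lemma}

\begin{proof}
Let $\gamma=(t_i,c_i)_{i=1}^n$ be a control whose body is a loop. Parametrize its $i$-th arc by $\tau\in[i-1,i]$, and let $y$ solve $y'=y\,t_i(\delta+c_i)$ with $y(0)=e$. Put
\[
h_i=t_i(\delta+c_i)-\bar t_i(\delta+\bar c_i)\in(\R\delta\oplus\fc)(\fm).
\]
Then $z=y\bar y^{-1}$ satisfies
\begin{equation}\label{eq:z}
z'=z\,\Ad(\bar y(\tau))h_i,\qquad z(0)=e,\qquad E(\gamma)=\phi_{\bar T}\big(e^{-(T-\bar T)\delta}z(n)\big).
\end{equation}
By the definition of $W$ and Lemma \ref{lem:W}(2), $\Ad(\bar y(\tau))h_i\in\widehat W(\fm)$. So $e^{-(T-\bar T)\delta}z(n)$ lies in $\exp\widehat\fn_L\cap\G_L=\exp\fn_L$.
\end{proof}

We now construct controls that reach all of $\exp\fn_L$. The drift cannot be reversed, so the inverse of an endpoint is not automatically an endpoint. The construction gets around this by using the fact that Grassmann monomials have square zero.

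Fix a loop $\gamma_0=(t_i,c_i)_{i=1}^{n_0}$ as in Lemma \ref{lem:W}(3), of duration $T_0$. A \emph{block} is a control $(t_i,c_i+h_i)_{i=1}^{n_0}$ with $h_i\in\fc(\fm)$. A block preceded by $q$ other blocks is in \emph{position} $q$, and its \emph{increment} is
\[
\phi_{-qT_0}\Big(\prod_ie^{t_i(\delta+c_i+h_i)}\cdot e^{-T_0\delta}\Big)\in\exp\fn_L .
\]
The endpoint of $m$ consecutive blocks is the image under $\phi_{mT_0}$ of the ordered product of their increments.

\begin{lemma}\label{lem:P}
Let $w\in W$ be homogeneous, and fix a position. There are $w_2,w_3,\ldots\in\fg$ such that, for every $a\in\fm$ with the parity of $w$,
\[
P(a)=\exp(aw+a^2w_2+a^3w_3+\cdots)
\]
is the increment of a block in that position. In particular $\exp(aw)$ is such an increment when $a^2=0$.
\end{lemma}

\begin{proof}
Let $q$ be the position. Choose $v_i\in\fc$, with the parity of $w$, such that $e^{qT_0D}\ell(v_1,\dots,v_{n_0})=w$. Take $h_i=av_i$. As in \eqref{eq:z}, the increment is $z(T_0)$, where $\dot z=z\,a\,w(t)$ and $w(t)=e^{qT_0D}\Ad(y_{\gamma_0}(t))v_i$ on $I_i$. The Magnus expansion of $\log z(T_0)$ is finite, and its $j$-th term is $a^j$ times a vector independent of $a$. Its first term is $a\int w(t)\,dt=aw$.
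\end{proof}

Let $U$ be a finite-dimensional real vector space. We say that a smooth map $f:U\to\exp\fn_L$ has \emph{cost} $m$ if, for every position $q$, there is a smooth map $\tilde f:\R\times U\to\exp\fn_L$ with the following two properties. First, $\tilde f(0,\cdot)=f$. Second, each value $\tilde f(\varepsilon,a)$ with $\varepsilon\ne0$ is the product of the increments of $m$ consecutive blocks starting in position $q$. Costs add under pointwise products.

\begin{lemma}\label{lem:cost}
Let $v=[v_r,[\dots,[v_1,w]\dots]]$ be a bracket of weight $j$ whose innermost entry $w$ has weight $\omega\in\{1,2\}$. Suppose that $r\ge1$ or that $w$ is odd. If $|I|=j-\omega$, then the map $a\mapsto\exp(\xi_Ia\,v)$, defined for $a\in\fm$ with the parity of $w$, has cost $3\cdot2^r-2$.
\end{lemma}

\begin{proof}
If $r=0$, then $a$ is odd, so $a^2=0$ and Lemma \ref{lem:P} applies. Let $r\ge1$. Write $\xi_I=b_r\cdots b_1$, where $b_i$ is a monomial whose degree is the weight of $v_i$. Put
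\[
Z_0(a)=aw,\qquad Z_i(a)=[b_iv_i,Z_{i-1}(a)].
\]
Then $Z_r(a)=\pm\xi_Ia\,v$, with a sign independent of $a$. Since $b_i^2=0$, for each real $\lambda$ the element $\exp(\lambda b_iv_i)$ is the increment of one block in any position, and its adjoint action is $1+\lambda\ad(b_iv_i)$.

Let $P=\exp p$ and $P^*$ be given by Lemma \ref{lem:P} for $w$ in positions $q+1$ and $q+3$. For $\varepsilon\neq0$, four blocks produce
\[
e^{b_1v_1/\varepsilon}\,P(\varepsilon a)\,e^{-b_1v_1/\varepsilon}\,P^*(-\varepsilon a)
=\exp\big(p(\varepsilon a)+[b_1v_1,\varepsilon^{-1}p(\varepsilon a)]\big)\,P^*(-\varepsilon a).
\]
The right side extends smoothly to $\varepsilon=0$, with value $\exp Z_1(a)$. Thus $\exp Z_1$ has cost $4$.

For $i\ge2$, both $Z_{i-1}(a)$ and $Z_i(a)$ are divisible by $b_1$, so they commute. Hence
\[
e^{b_iv_i}\,e^{Z_{i-1}(a)}\,e^{-b_iv_i}\,e^{Z_{i-1}(-a)}=e^{Z_{i-1}(a)+Z_i(a)}\,e^{-Z_{i-1}(a)}=e^{Z_i(a)} .
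\]
So if $\exp Z_{i-1}$ has cost $m$, then $\exp Z_i$ has cost $2m+2$. The claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:reach}
For every linear control system \eqref{eq:sys}, every $\Omega\ni0$ and every $L\ge1$,
\[
\cR_L=\exp\fn_L\qquad\text{and}\qquad N(L)\le CL^{\kappa},
\]
with $C$ independent of $L$. Real durations suffice. If $W=\K$, the controls may also be taken to have zero body and any prescribed duration $T>0$.
\end{theorem}

\begin{proof}
By the Jacobi identity, a bracket with a marked entry $w$ is a linear combination of brackets $[v_r,[\dots,[v_1,w]\dots]]$ with the same entries. For each $j\le d$, choose brackets of this form and of weight $j$ whose classes are a basis of $F_j/F_{j-2}$. If $\kappa=d-2$, choose those of weight $d$ with even innermost entry. For a chosen bracket $v$, let $j(v)$ be its weight and $\omega(v)$ the weight of its innermost entry. In both cases of the definition of $\kappa$,
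\begin{equation}\label{eq:jw}
j(v)-\omega(v)\le\kappa .
\end{equation}

For $|I|=j(v)-\omega(v)$, let $U_{v,I}$ be the span of the monomials $\xi_J$ such that $|J|\in\omega(v)+2\mathbb Z_{\ge0}$ and all indices in $J$ exceed all indices in $I$. Splitting each monomial into an initial and a final segment shows that
\[
(a_{v,I})\longmapsto x=\sum_{v,I}\xi_Ia_{v,I}\,v
\]
is a linear isomorphism $\bigoplus U_{v,I}\to\fn_L$.

Define $\Phi:\fn_L\to\exp\fn_L$ as a product, in a fixed order, of one factor for each pair $(v,I)$. The pairs in which $v$ is a single even entry come first. For them $I=\emptyset$, and the factor is $P(a_{v,\emptyset})$ from Lemma \ref{lem:P}, for $w=v$ and the corresponding position. For every other pair the factor is $\exp(\xi_Ia_{v,I}v)$.

Each $\xi_Ia_{v,I}$ is a linear function of $x$ that preserves Grassmann degree. By the Baker--Campbell--Hausdorff formula, every term of $\log\Phi(x)-x$ contains a product of at least two of these functions. So its component of degree $j$ is a polynomial in the components of $x$ of degree less than $j$. Solving degree by degree, we see that $\Phi$ is a diffeomorphism.

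By Lemma \ref{lem:cost} there is a smooth map $\tilde\Phi(\varepsilon,x)$, with $\tilde\Phi(0,\cdot)=\Phi$, whose values for $\varepsilon\ne0$ are products of the increments of $m$ consecutive blocks starting in position $0$. The number $m$ does not depend on $\varepsilon$ or $x$, and \eqref{eq:jw} gives
\[
m\le3\cdot2^{d}\sum_v\binom{L}{j(v)-\omega(v)}\le3\cdot2^{d}(\dim\fg)\,L^\kappa .
\]
Let $g\in\exp\fn_L$. By the implicit function theorem, the equation $\tilde\Phi(\varepsilon,x)=\phi_{-mT_0}(g)$ has a solution $x$ for every sufficiently small $\varepsilon$. Any such $\varepsilon\ne0$ gives a control with $mn_0$ arcs and endpoint $g$. With Lemma \ref{lem:incl}, this proves both formulas. If $W=\K$, take for $\gamma_0$ a rest of duration $T/m$.
\end{proof}

\section{Switching Number of a Linear Control System}\label{sec4}

\subsection{Order of Growth}

One arc carries a number of real parameters of order $2^L$, so a direct dimension count gives no growing lower bound. We count instead in a quotient of $\cR_L$ that sees only the components of the control of lowest degree.

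\begin{theorem}\label{thm:main}
For every linear control system \eqref{eq:sys}, every $\Omega\ni0$ and every $L\ge d$,
\[
\frac{L^{\kappa}}{(k+l+1)\,d^{\,d}}\ \le\ N(L)\ \le\ CL^\kappa .
\]
The points of $\cR_L$ that can be reached with fewer arcs than the left side form a set of Haar measure zero.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:reach}. Put $\omega=d-\kappa$. Let $F_j^\circ=F_j'$ if $\omega=1$, and $F_j^\circ=F_{j-2}$ if $\omega=2$. By \eqref{eq:filt} and the inclusions $DF_j\subset F_j\subset F^\circ_{j+2}$, the space
\[
\mathfrak i=\fm_\ev\,\delta\oplus\bigoplus_{j\ge1}\Lambda^j\otimes F_j^\circ
\]
is a $D$-invariant ideal of $\widehat\fn_L$, where $D\delta=0$. Let $Q$ be the simply connected group with Lie algebra $\widehat\fn_L/\mathfrak i$. Then $\cR_L$ maps onto $Q$. Since $F_d^\circ\ne F_d$,
\[
\dim Q\ge\binom Ld\ge(L/d)^d .
\]
Moreover $\widehat W(\fm^{\omega+1})\subset\mathfrak i$. Indeed, $W_\od\subset F_j^\circ$ for odd $j\ge3$ and $W_\ev\subset F_j^\circ$ for even $j\ge4$, while $W_\ev=F_2'$.

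Consider a control with $n$ arcs whose body is a loop. By \eqref{eq:z}, the image of its endpoint in $Q$ depends only on the $\bar t_i$, the $\bar c_i$, and the components of the $h_i$ of degree at most $\omega$. For each arc these are at most $k+1+lL$ real numbers if $\omega=1$, and at most $(k+1)\big(1+\binom L2\big)+lL$ if $\omega=2$. So there are $M\le n(k+l+1)L^\omega$ numbers in all.

This dependence is the restriction of a smooth map $\R^M\to Q$. To see this, fix an even linear projection $\pi:\R\delta\oplus\fg\to\widehat W$. For arbitrary values of the $M$ numbers, solve in $Q$ the equation
\[
z'=z\cdot\big(\pi\Ad(\bar y(\tau))h_i \bmod\mathfrak i\big),\qquad z(0)=e,
\]
and apply to $z(n)$ the automorphism induced by $e^{-\bar TD}$. The result is smooth in the data, and $\pi$ has no effect when the body is a loop.

If $n<L^\kappa/((k+l+1)d^d)$, then $M<\dim Q$, so the image of this map is a null set. Its preimage in $\cR_L$ is also null.
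\end{proof}

\begin{remark}
The same exponent applies over any point $g\in\G_0$ on the trajectory of a loop, and so over every point if the body system is controllable. Split the loop at $g$ as $\gamma'\gamma''$, with durations $T'$ and $T''$. For any control $\gamma$,
\[
E(\gamma\gamma')=\phi_{T'}(E(\gamma))\,g,\qquad E(\gamma\gamma'')=\phi_{T''}\big(E(\gamma)g^{-1}\big).
\]
So the reachable states with body $g$ form the coset $\cR_L\,g$. The number of arcs needed for them differs from $N(L)$ by at most a constant depending on $g$.
\end{remark}

\subsection{Rank Conditions}

Each of the two rank conditions now has an exact meaning.

\begin{corollary}\label{cor:rank}
\begin{enumerate}
\item The LSARC holds if and only if there is $j\ge1$ such that $\exp\fg(\fm^j)\subset\cR_L$ for all $L$.
\item $N(L)$ is bounded if and only if $W$ is a subsuperalgebra. Otherwise $N(L)$ grows at least linearly.
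\item Suppose that the LSARC holds and $\Omega=\{0\}$. Then $N(L)$ is bounded if and only if the super ad-rank condition holds.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By Theorem \ref{thm:reach}, the inclusion holds for all $L$ exactly when $F_j\oplus F_{j+1}=\fg$. By \eqref{eq:filt}, this happens for some $j$ exactly when $\Xh=\fg$.

(2) We must show that $\kappa=0$ exactly when $W$ is a subsuperalgebra. We have $F_1=W_\od$ and $F_2'=W_\ev$. So $\kappa=0$ if and only if $d\le2$ and $F_2=W_\ev$. This says that every bracket lies in $W$.

(3) Here $W=\K$ generates $\fg$, so it is a subsuperalgebra exactly when it equals $\fg$.
\end{proof}

With infinitely many generators, a positive exponent becomes an obstruction to reachability. Let $\Lambda_\infty=\varprojlim\Lambda_L$ be the algebra of all formal sums of monomials, and let $\G_\infty=\varprojlim\G_L$. Controls over $\Lambda_\infty$ still have finitely many arcs.

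\begin{corollary}
If $\kappa=0$, then a point of $\G_\infty$ with body $e$ is reachable whenever all its truncations in the groups $\G_L$ are reachable. If $\kappa\ge1$, this fails for some point with body $e$.
\end{corollary}

\begin{proof}
If $\kappa=0$, every bracket chosen in the proof of Theorem \ref{thm:reach} is a single entry. Then $\Phi$ is itself a product of increments, given by Lemma \ref{lem:P} with vectors $v_i$ independent of $L$. The maps $\Phi$ are bijections and commute with truncation. So the controls found for the truncations are compatible, and they define a control over $\Lambda_\infty$.

If $\kappa\ge1$, choose for each $n$ an element $x_n\in\fn_{L_n}$ such that $\exp x_n$ needs more than $n$ arcs. Write the $x_n$ in pairwise disjoint sets of generators. Every truncation of $\exp\sum_nx_n$ lies in the corresponding group $\exp\fn_L$, so it is reachable. Suppose that the point itself is reached with $n$ arcs. Setting to zero all generators except those of $x_n$, we reach $\exp x_n$ with $n$ arcs, a contradiction.
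\end{proof}

\subsection{The Supergroup $SL(1\vert1)$}

The first example of \cite{SPK} has $\G=SL(1\vert1)$, with $\phi_t$ the conjugation by $\mathrm{diag}(e^{2t},e^{t})$ and with the two odd matrix units as control vectors. Number them as $\Xi^1=E_{21}$ and $\Xi^2=E_{12}$. Then
\[
D\Xi^1=\Xi^1,\qquad D\Xi^2=-\Xi^2,\qquad[\Xi^1,\Xi^2]=Y,
\]
where $Y$ is the identity matrix. Here $W=\fg_\od$, $d=2$, $\kappa=1$ and $\cR_L=\exp\fg(\fm)$.

Let $s(L)$ be the least $s$ such that every element of $\fm_\ev$ has the form $\sum_{i=1}^s\alpha_i\beta_i$ with $\alpha_i,\beta_i$ odd. Since $ab-ba=2a_\od b_\od$, this is the commutator width of the associative algebra $\Lambda_L$.

\begin{proposition}\label{prop:Ns}
For this system, $N(L)=s(L)+1$ for all $L\ge2$.
\end{proposition}

\begin{proof}
Take a control with $n$ arcs of real durations $t_i$. Let $a_i$ and $b_i$ be the integrals of $e^{t}\nu_1$ and $e^{-t}\nu_2$ over the $i$-th arc. The point $\phi_{-T}(E(\gamma))$ is the value at $T$ of the solution of
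\[
\dot z=z\,(e^t\nu_1\Xi^1+e^{-t}\nu_2\Xi^2),\qquad z(0)=e .
\]
The Magnus expansion stops at its second term and gives
\begin{equation}\label{eq:sl11}
\log\phi_{-T}(E(\gamma))=A\,\Xi^1+B\,\Xi^2-\tfrac12ZY,\qquad A=\sum a_i,\quad B=\sum b_i,
\end{equation}
where
\[
Z=\iint\sgn(t'-t)\,e^{t-t'}\nu_1(t)\nu_2(t')\,dt\,dt'=\sum_{i,j}M_{ij}\,a_ib_j .
\]
Here $M_{ij}=\sgn(j-i)$ for $i\ne j$, and
\[
M_{ii}=\mu(t_i),\qquad\mu(t)=\frac{t-\sinh t}{\cosh t-1}.
\]
The function $\mu$ is analytic on $\R$ and negative for $t>0$. Both sides of \eqref{eq:sl11} are superfunctions of the durations and the control values. So the formula, with $Z=\sum M_{ij}a_ib_j$, persists for Grassmann-valued durations.

If $\gamma$ reaches $\exp(-\frac12fY)$ with $f\in\fm_\ev$, then $A=0$. Therefore
\[
f=\sum_{i<n}a_i\sum_j(M_{ij}-M_{nj})b_j,
\]
which gives $s(L)\le N(L)-1$.

Conversely, take all $t_i=1$. Then the $a_i,b_i$ are arbitrary odd elements, and the real bilinear form $M$ satisfies $M(x,x)=\mu(1)|x|^2$. So $M$ is nondegenerate on $H=\{x\in\R^n:\sum x_i=0\}$. Choose bases $h_i$ and $h_i'$ of $H$ with $M(h_i,h'_j)=\delta_{ij}$. Choose also vectors $h_0,h_0'$ with coordinate sum $1$ and $M(h_0,H)=M(H,h_0')=0$. The choice
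\[
a=Ah_0+\sum_{i=1}^{n-1}\alpha_ih_i,\qquad b=Bh_0'+\sum_{i=1}^{n-1}\beta_ih_i'
\]
gives arbitrary odd $A$ and $B$, with $Z=M(h_0,h_0')AB+\sum_{i<n}\alpha_i\beta_i$. Hence $n=s(L)+1$ arcs suffice.
\end{proof}

A form of degree two needs only $\lfloor L/2\rfloor$ products. The lower bound for $s(L)$ will come from forms of degree about $\log_2L$, and it rests on the fact that a few odd elements of order at least three generate a small ideal. For an ideal $J\subset\Lambda_r$, put
\[
H_j(J)=\dim\frac{\fm^j+J}{\fm^{j+1}+J},\qquad H_J(t)=\sum_{j\ge0}H_j(J)\,t^j .
\]

\begin{lemma}\label{lem:GS}
If $J\subset\Lambda_r$ is generated by $g$ odd elements of $\fm^3$, then
\[
H_J(t)\ge\frac{(1+t)^r}{(1+t^3)^g}\qquad\text{for }0<t<1 .
\]
\end{lemma}

\begin{proof}
For $g=0$ there is equality. Let $J=J'+(\alpha)$ with $\alpha\in\fm^3$ odd. Put
\[
\lambda_j=\dim\Lambda_r/(J+\fm^{j+1}),\qquad\lambda_j'=\dim\Lambda_r/(J'+\fm^{j+1}),
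\]
with $\lambda_j=0$ for $j<0$. The difference $\lambda'_j-\lambda_j$ is the rank of the map $\Lambda_r\to\Lambda_r/(J'+\fm^{j+1})$, $x\mapsto x\alpha$. This map is zero for $j\le2$. For $j\ge3$ it kills $J+\fm^{j-2}$, because $\alpha^2=0$. Hence $\lambda_j'\le\lambda_j+\lambda_{j-3}$. Multiplying by $(1-t)t^j$ and summing gives $H_{J'}(t)\le(1+t^3)H_J(t)$. Now use induction on $g$.
\end{proof}

\begin{lemma}\label{lem:hp}
Let $p\ge2$ be even, $r_0=17p/2$ and $r\ge r_0$. If $J\subset\Lambda_r$ is generated by $2(r-r_0)$ odd elements of $\fm^3$, then $H_p(J)\ge\binom{2p}{p}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:GS},
\[
H_J(1/2)\ge(3/2)^r(8/9)^{2(r-r_0)}=(32/27)^r(9/8)^{17p}.
\]
Suppose that $H_{2p}(J)=0$. Then $H_j(J)=0$ for all $j\ge2p$. Writing $1/2=(27/10)(5/27)$, we get
\[
H_J(1/2)\le\sum_{j<2p}\binom rj2^{-j}\le(27/10)^{2p}(32/27)^r .
\]
This is impossible, since $(9/8)^{17}>7.4>(27/10)^2$.

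So the associated graded algebra of $\Lambda_r/J$, which is a graded quotient of $\Lambda_r$, contains a nonzero monomial $\xi_S$ with $|S|=2p$. The monomials $\xi_I$ with $I\subset S$ and $|I|=p$ are linearly independent there. Indeed, multiplying a relation among them by $\xi_{S\setminus I}$ isolates the coefficient of $\xi_I$.
\end{proof}

\begin{theorem}\label{thm:sl11}
For all sufficiently large $L$,
\[
L-9\log_2L\ \le\ s(L)\ \le\ L-\log_2L .
\]
Consequently the above system on $SL(1\vert1)$ has $N(L)=L-\Theta(\log L)$.
\end{theorem}

\begin{proof}
Regard $\Lambda_L$ as the algebra of alternating forms on $V=\R^L$.

\emph{Upper bound.} Let $f\in\fm_\ev$. Let $K\subset V$ be a maximal subspace with $f|_K=0$, and let $r=\dim K\ge1$. By maximality, the kernel of the linear map $v\mapsto(\iota_vf)|_K$ is $K$. Its target, the space of odd forms on $K$, has dimension $2^{r-1}$. Thus $L\le r+2^{r-1}\le2^r$. Now $f$ lies in the ideal generated by $L-r$ linear forms that define $K$, and the cofactors may be taken odd. Hence $f$ is a sum of $L-r\le L-\log_2L$ products.

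\emph{Lower bound.} Let $p\ge4$ be the least even integer with $\binom{2p}p>L^2$, and let $r_0=17p/2$. Then $p=\log_2L+O(\log\log L)$, so $r_0\le9\log_2L<L$ for large $L$. We find $f\in\Lambda^p_L$ that is not a sum of $s=L-r_0$ products.

\emph{Step 1.} For $r_0\le r\le L$, consider the tuples $(\alpha_i,\beta_i)_{i=1}^{r-r_0}$ of odd elements of $\fm^3\subset\Lambda_r$ for which $\sum\alpha_i\beta_i\in\fm^p$. They form a real algebraic set. Let $\Psi$ send a tuple to the component of degree $p$ of this sum, and let $S_r\subset\Lambda_r^p$ be the image of $\Psi$. The set $S_r$ is semialgebraic and $GL_r(\R)$-invariant. We claim that its codimension is at least $\binom{2p}p$.

Partition the algebraic set into finitely many smooth semialgebraic manifolds. At a point of one of them, let $J$ be the ideal generated by the $\alpha_i$ and $\beta_i$. Along a tangent vector, the derivative of the sum is
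\[
\sum(\dot\alpha_i\beta_i+\alpha_i\dot\beta_i)\in J\cap\fm^p .
\]
The image of $J\cap\fm^p$ in $\fm^p/\fm^{p+1}$ has codimension $H_p(J)$. By Lemma \ref{lem:hp}, the rank of $\Psi$ on each manifold is everywhere at most $\binom rp-\binom{2p}p$. This proves the claim.

\emph{Step 2.} For an $r$-dimensional subspace $K\subset V$, restriction of $p$-forms to $K$ is a linear surjection. The condition $f|_K\in S_r$ does not depend on a choice of basis in $K$. The pairs $(K,f)$ satisfying it form a semialgebraic set of dimension at most
\[
r(L-r)+\binom Lp-\binom{2p}p<\binom Lp .
\]
Hence there is $f\in\Lambda_L^p$ such that $f|_K\notin S_{\dim K}$ for every subspace $K$ with $\dim K\ge r_0$.

\emph{Step 3.} Suppose that $f=\sum_{i=1}^s\alpha_i\beta_i$ with odd factors. Since the factors anticommute, the sum is unchanged when the real symplectic group of $\R^{2s}$ acts on the tuple $(\alpha,\beta)$. The linear parts of the factors define a linear map $V\to\R^{2s}$. Its image is isotropic, because $f$ has no component of degree two. Let $\rho\le s$ be its rank. The symplectic group is transitive on isotropic subspaces of a given dimension. So we may assume that $\alpha_1,\dots,\alpha_\rho$ have independent linear parts and that all the other factors lie in $\fm^3$.

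Let $K$ be the common kernel of these linear parts, and let $r=\dim K=L-\rho\ge r_0$. The elements $\alpha_1,\dots,\alpha_\rho$, together with $r$ linear forms that restrict to a basis of $K^*$, are free odd generators of $\Lambda_L$. Setting $\alpha_1=\dots=\alpha_\rho=0$ therefore gives a parity-preserving homomorphism $\Lambda_L\to\Lambda_r$ whose associated graded map is restriction to $K$.

The image of $f$ lies in $\fm^p$, and its component of degree $p$ is $f|_K$. It is also a sum of $s-\rho=r-r_0$ products of odd elements of $\fm^3$. Hence $f|_K\in S_r$, contrary to Step 2.

This proves $s(L)>L-r_0$. The last assertion follows from Proposition \ref{prop:Ns}.
\end{proof}

\subsection{Examples}

\begin{example}
Every positive exponent occurs with a single odd control. Let $q\ge3$, and give the basis vectors of $\R^q$ alternating parities. Take $\G=SL(\lceil q/2\rceil\,\vert\,\lfloor q/2\rfloor)$ and
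\[
D=\ad\big(\mathrm{diag}(1^2,2^2,\dots,q^2)\big),\qquad\Xi=\sum_{i<q}(E_{i,i+1}+E_{i+1,i}).
\]
The matrix units in $\Xi$ are eigenvectors of $D$ with the distinct eigenvalues $\mp(2i+1)$. So they span $W=\K$. The brackets of weight two give all diagonal matrices of supertrace zero, and for $a\ne b$ the unit $E_{ab}$ first appears in weight $|a-b|$. Thus the LSARC holds and $d=q-1$. There are no even entries, so $N(L)=\Theta(L^{q-2})$.
\end{example}

\begin{example}
Consider the other two examples of \cite{SPK}, in the notation used there.

On $SL(2\vert1)$ the control vectors are $Y^2,\Xi^1,\Xi^2$, where $Y^2$ is central in $\fg_\ev$. Both drifts considered there give $\K=\R Y^2\oplus\fg_\od$. (For the first drift, \cite{SPK} obtains a larger span by also using $[\Xi^1,\Xi^2]$, which is not a control vector.) By Proposition \ref{prop:W}, $W=\K$. Then $F_2=\fg_\ev$ and $F_2'=\R Y^2$, so $N(L)=\Theta(L)$.

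On $OSp(2\vert1)$ the control vectors are $Y^2,\Xi^1$, and $\K=\fg$. So $\kappa=0$ and $N(L)$ is bounded.
\end{example}

\begin{example}
Take the Heisenberg group $\R^{3\vert0}$, with product
\[
xx'=(x_1+x_1',\ x_2+x_2',\ x_3+x_3'+x_1x_2'),
\]
and the linear system
\[
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=\tfrac12x_1^2 .
\]
The body of $x_3$ cannot decrease, so every loop stays at $e$. For any $\Omega$, the space $W=\K$ is spanned by $\partial_1$ and $\partial_2+x_1\partial_3$. Their bracket $\partial_3$ has weight $4$ and even entries. So $d=4$ and $\kappa=d-2=2$. The states with $x_1,x_2\in\fm_\ev$ and $x_3\in(\fm^4)_\ev$ are all reachable in any positive time, and $N(L)=\Theta(L^2)$. The sign obstruction in the body has disappeared in the soul.
\end{example}

\section{Conclusion}\label{sec5}

For a linear control system on a Lie supergroup, the reachable states over the identity form the group $\exp\fn_L$, and reaching all of them takes $\Theta(L^\kappa)$ arcs. The LSARC says that all souls of sufficiently high order are reachable. When it holds and the body is kept at rest, the super ad-rank condition says that the number of arcs is bounded independently of $L$.

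Two questions remain open. For a general system with $\kappa\ge1$, we do not know whether $N(L)/L^\kappa$ converges. For the system on $SL(1\vert1)$ the limit is $1$, but we do not know whether $(L-N(L))/\log_2L$ converges. Theorem \ref{thm:sl11} places its limit points between $1$ and $9$.

\end{document}
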